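# The Cost of Decomposing Unfounded Set Checks for HEX-Programs with Black-Box Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unfounded set check for a HEX-program can be carried out separately on each component of its dependency graph. This does not help if many external sources lie on the cycles of a single component. We determine how far such a component can be split by rewriting the program, assuming that sources are black boxes and that each external atom accesses one source. Every ground program has a rewriting with at most $k$ sources per component whose size is polynomial times $2^\lambda$, where $\lambda$ is a minimum-cut parameter. For every fixed $k\ge 1$ this exponent is optimal: there are programs for which $2^{\lambda-O(\sqrt\lambda)}$ atoms are necessary. The lower bound needs no complexity assumption, and it persists if dependencies are pruned using the model candidate and the semantics of the sources. For multi-context systems whose bridge rules import single beliefs, we obtain the same two bounds for encoding inconsistency explanations, on every topology.

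**Keywords:** Answer Set Programming, Unfounded Sets, Multi-Context Systems, Lower Bounds

## 1 Introduction

HEX-programs [8] extend Answer Set Programming by external atoms, through which rules exchange data with outside sources, possibly recursively. Their answer sets are defined by the FLP-reduct [10]. A solver first computes a model candidate and then verifies that it contains no unfounded set (UFS). The second step often dominates the running time.

Eiter, Fink, Krennwallner, Redl and Schüller [4,5] showed that the UFS check decomposes along the strongly connected components of the atom dependency graph. A component needs an external check only if it has a cycle through an external atom. In their experiments this paid off for argumentation, but saved less than one percent for explaining inconsistency in multi-context systems (MCSs). They regard the external cycles in the latter application as essential, and they suggest refinements that use the model candidate or semantic properties of the sources. Eiter and Kaminski [9] later obtained sparser graphs from semantic dependencies.

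These techniques analyze a given program. It thus remains possible that a better *encoding* of the same problem has small components, each consulting only a few sources. We ask how large such an encoding must be. Throughout, sources are black boxes: a program is written without knowing them, it must be correct for all of them, and each external atom accesses one source. Call a program *$k$-coupled* if no component has cycles through more than $k$ sources.

Our contributions are as follows.

- We rewrite any ground program $\Pi$ into a $k$-coupled program of size $\mathrm{poly}(|\Pi|)\cdot 2^{\lambda}$ (Theorem 1). Roughly, $\lambda$ is the largest number such that, among some $k+1$ sources of a component, no two can be separated by deleting fewer than $\lambda$ atoms.

- We show that for every fixed $k\ge1$ the exponent is optimal up to $O(\sqrt\lambda)$ (Theorem 2 and Corollary 1). The bound counts atoms only. It permits disjunction, any number of rules, and external atoms that compute arbitrary functions of their source. It also holds for an exact, candidate-dependent dependency graph, and so covers the refinements mentioned above. If $k$ is not fixed, the exponent can drop by half (Proposition 3).

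- For MCSs whose bridge rules import single beliefs, both bounds hold for *every* topology (Theorem 3). Hence, for fixed $k$, a family of such systems has polynomial-size $k$-coupled encodings of its inconsistency explanations iff $\lambda$ is logarithmic in the system size.

For the lower bound, we read a decomposed UFS check as a nondeterministic communication protocol in which every participant is blind to some source. We then embed set disjointness into the program at the full rate of its minimum cuts, using a construction of Vrana and Christandl [18].

## 2 Preliminaries

### 2.1 HEX-Programs

**Syntax.** A *program* $\Pi$ is a finite set of ground rules
$$a_1\lor\dots\lor a_t\leftarrow b_1,\dots,b_m,\ \mathrm{not}\ b_{m+1},\dots,\mathrm{not}\ b_n ,$$
where the $a_i$ are ordinary atoms and the $b_j$ are ordinary or external atoms. We write $H(r)$ and $B(r)$ for the head and body of a rule $r$. An external atom $\&g[\mathbf p](\mathbf c)$ denotes a Boolean function of its *input atoms*, which are the ordinary atoms whose predicate occurs in $\mathbf p$.

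**Semantics.** An interpretation $A$ is a set of ordinary atoms. The reduct $f\Pi^A$ consists of the rules whose body is true in $A$, and $A$ is an *answer set* if it is a minimal model of $f\Pi^A$. A set $U\subseteq A$ is *unfounded* if every rule $r$ with $H(r)\cap U\neq\emptyset$ satisfies one of the following:

(i) $A\not\models B(r)$;

(ii) $A\setminus U\not\models B(r)$;

(iii) $H(r)\cap (A\setminus U)\neq\emptyset$.

If $A$ is a model of $\Pi$, this says exactly that $A\setminus U\models f\Pi^A$. So a model is an answer set iff it has no nonempty unfounded subset [5].

**Sources.** A *source* is a Boolean function $f_i$ on a fixed finite domain. Each external atom is *attached* to one source. Its truth value is a fixed, but otherwise arbitrary, function of its input atoms and of the whole function $f_i$. The answer sets thus depend on the tuple $\mathbf f$ of sources, while the program text does not.

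The *dependency graph* [4] has an edge from each head atom of a rule to each positive ordinary body atom. It also has an *e-edge* from each head atom to each input atom of an external atom in the body. We label an e-edge with the source of that external atom; an edge may have several labels. *Components* are the strongly connected components, and $\Pi_C$ is the set of rules whose head meets the component $C$.

**Definition 1 (Coupling).** A program is *$k$-coupled* if, in every component, the edges inside the component carry at most $k$ distinct labels.

Programs that pass the criterion of [4] for skipping the check are $0$-coupled. For the lower bound we use a sparser graph, which keeps a dependency only if it is real, positive and relevant to the candidate.

**Definition 2 (Effective Dependency).** Given $\mathbf f$ and $A$, the *effective graph* has vertex set $A$. It has an edge $h\to a$ if there are a rule $r\in f\Pi^A$ with $h\in H(r)$, a literal $b\in B(r)$ and a set $J\subseteq A$ such that
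$$J\models b\quad\text{and}\quad J\setminus\{a\}\not\models b .$$
If $b$ is external, the edge is labeled with its source. We call $A$ *$k$-coupled* if the edges inside each component of this graph carry at most $k$ distinct labels.

The effective graph is a labeled subgraph of the dependency graph. Hence all answer sets of a $k$-coupled program are $k$-coupled. The decomposition argument of [4, Proposition 3] carries over to it.

**Lemma 1 (Localization).** *Let $A$ be a model of $\Pi$, and let $\rho:A\to\mathbb N$ satisfy $\rho(a)\le\rho(h)$ for all effective edges $h\to a$. Then $A$ is an answer set iff no level $\rho^{-1}(p)$ contains a nonempty unfounded set.*

*Proof.* Let $U\subseteq A$ be nonempty and unfounded, and let $U_0$ consist of its atoms of least level. It suffices to show that $U_0$ is unfounded. Take a rule with a head atom $h\in U_0$. Conditions (i) and (iii) pass from $U$ to $U_0$. If neither holds for $U$, the rule is in the reduct and some body literal $b$ is false in $A\setminus U$. Add the atoms of $U\setminus U_0$ one by one. If $b$ became true, there would be an edge from $h$ to an atom of higher level. So (ii) holds for $U_0$. ∎

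### 2.2 Hypergraphs

A *hypergraph* $\mathcal H$ has finitely many vertices and a finite set $L$ of *links*. Each link is incident with a nonempty set of vertices, and parallel links are allowed. We write $L(i)$ for the links incident with $i$. Links also serve as Boolean variables, and the *view* of an assignment $y\in\{0,1\}^L$ at $i$ is its restriction to $L(i)$.

A *cut* is a partition of the vertices into two nonempty sides. Its size is the number of links that meet both sides. Let $\kappa(i,j)$ be the least size of a cut separating $i$ from $j$.

**Definition 3 (Source Connectivity).** Let some vertices of $\mathcal H$ be designated as sources. For $k\ge1$, put
$$\lambda_k(\mathcal H)=\max_T\ \min_{i,j\in T,\ i\ne j}\kappa(i,j),$$
where $T$ ranges over the sets of $k+1$ source vertices. If there is no such set, then $\lambda_k(\mathcal H)=0$.

*Example 1.* Arrange $m\ge3$ sources in a ring, with $n$ parallel links between neighbors. Then $\lambda_k=2n$ for $1\le k<m$, and $\lambda_m=0$.

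## 3 Splitting Components by Rewriting

We first express a UFS check as the unsolvability of a set of conditions. We then split this set along small cuts.

We distinguish two kinds of Boolean variables. *Parameters* are guessed by the program, and a *solution* assigns the remaining variables, the *unknowns*. A *condition* is either a clause or a *call* $v=\alpha(\mathbf z)$. In a call, $v$ is an unknown and $\alpha$ is an external atom, evaluated with the variables $\mathbf z$ in place of its input atoms.

Unsolvability is encoded by the saturation technique [7]. Each variable $z$ is represented by two atoms $z,\bar z$, which stand for its two literals. For a set $\Phi$ of conditions, the program $S(\Phi)$ has a fresh atom $\mathit{sat}$, fresh atoms for the unknowns, and the following rules:

- $y\lor\bar y\leftarrow$, as well as $y\leftarrow \mathit{sat}$ and $\bar y\leftarrow \mathit{sat}$, for each unknown $y$;
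- for each clause, a rule deriving $\mathit{sat}$ from the complements of its literals;
- for each call, a rule $\mathit{sat}\leftarrow\&\mathit{wrong}_\alpha[v,\bar v,\mathbf z,\bar{\mathbf z}]()$;
- the constraint $\leftarrow\mathrm{not}\ \mathit{sat}$.

The new external atom is true iff its input contains a complementary pair, or encodes a complete assignment that violates the call. It is monotone, is attached to the source of $\alpha$, and needs at most one evaluation of $\alpha$.

**Lemma 2 (Saturation).** *Let $P$ consist of $S(\Phi_1),\dots,S(\Phi_t)$ and a rule $p\lor\bar p\leftarrow$ for each parameter $p$. The answer sets of $P$ correspond one-to-one to the parameter assignments under which no $\Phi_j$ has a solution. If each $\Phi_j$ calls at most $k$ sources, then $P$ is $k$-coupled.*

*Proof.* Every model $A$ contains all the fresh atoms. If it contains both $p$ and $\bar p$ for a parameter $p$, then deleting one of them leaves a model of the reduct. So assume that $A$ encodes a parameter assignment.

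A model $J\subsetneq A$ of the reduct keeps this assignment, and hence omits the atom $\mathit{sat}$ of some $S(\Phi_j)$. Choose one atom in $J$ from each pair $y,\bar y$ of that subprogram. If the resulting assignment violated a condition, the body of the corresponding rule would be true in both $J$ and $A$, forcing $\mathit{sat}\in J$. So $\Phi_j$ has a solution. Conversely, a solution of $\Phi_j$ yields such a $J$: delete its atom $\mathit{sat}$ and the atoms for the false literals of its unknowns.

Finally, parameters have no outgoing edges, and there are no edges between the fresh atoms of different subprograms. This gives the last claim. ∎

A *network* on $\mathcal H$ assigns to each vertex $i$ a set of conditions whose unknowns lie in $L(i)$. Calls to a source occur only at the vertex of that source. The next proposition is a form of dynamic programming on a tree, in which the tables are guessed and then verified independently.

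**Proposition 1 (Splitting).** *Let $\mathcal N$ be a network on $\mathcal H$, let $k\ge 1$, and let $w=\lambda_k(\mathcal H)$. In time $\mathrm{poly}(|\mathcal N|)\cdot2^w$ one can construct sets $\Phi_1,\dots,\Phi_t$ of conditions, with additional parameters, such that:*

1. *each $\Phi_j$ calls at most $k$ sources;*
2. *for all sources and all values of the old parameters, $\mathcal N$ is unsolvable iff some values of the new parameters make every $\Phi_j$ unsolvable.*

*Proof.* The cut function of a hypergraph is symmetric and submodular, so it has a Gomory–Hu tree, computable in polynomial time [11,12]. This is a tree on the vertices in which deleting any edge $ij$ leaves the two sides of a minimum cut between $i$ and $j$.

Contract all tree edges with $\kappa(i,j)>w$, and call the resulting vertex sets *bags*. Since $\kappa(i,l)\ge\min\{\kappa(i,j),\kappa(j,l)\}$, any two vertices of a bag have connectivity above $w$. A bag therefore contains at most $k$ sources.

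Root the contracted tree. For a non-root bag $X$, let $S_X$ be the set of links meeting both the subtree at $X$ and its complement. Then $|S_X|\le w$. Introduce a parameter $t_{X,\sigma}$ for each $\sigma\in\{0,1\}^{S_X}$. Let $\Phi_X$ consist of:

- the conditions of the vertices in $X$;
- the clauses $(S_Y=\sigma)\to t_{Y,\sigma}$, for all children $Y$ of $X$ and all $\sigma$;
- unless $X$ is the root, the clauses $(S_X=\sigma)\to\neg t_{X,\sigma}$, for all $\sigma$.

Suppose $\mathcal N$ is unsolvable. Make $t_{X,\sigma}$ true iff $\sigma$ extends to a solution of all conditions in the subtree at $X$. A link that meets the subtree of a child $Y$ and is not in $S_Y$ occurs only in that subtree. Hence any solution of $\Phi_X$ extends to all child subtrees simultaneously. This contradicts the last group of clauses or, at the root, the unsolvability of $\mathcal N$.

Conversely, suppose that $y$ solves $\mathcal N$ and that every $\Phi_X$ is unsolvable. By induction from the leaves, $t_{X,\,y|S_X}$ is true for each non-root bag $X$, as otherwise $y$ would solve $\Phi_X$. But then $y$ solves the conditions of the root, a contradiction. ∎

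To apply this to a program, call an external atom *cyclic in $C$* if it occurs in $\Pi_C$ and has an input atom in $C$.

**Definition 4 (Component Hypergraph).** The vertices of $\mathcal H_C$ are the atoms of $C$, the rules of $\Pi_C$, and the sources of the external atoms cyclic in $C$. There are two kinds of links.

- For $a\in C$, a link $x_a$ is incident with $a$, with the rules having $a$ in the head or positive body, and with the sources of the cyclic external atoms having $a$ as input.
- For each cyclic external atom $\alpha$, a link $v_\alpha$ is incident with its source and with the rules containing $\alpha$.

We put $\lambda_k(\Pi)=\max_C\lambda_k(\mathcal H_C)$.

**Theorem 1 (Upper Bound).** *Given a ground program $\Pi$ and $k\ge1$, one can construct in time $\mathrm{poly}(|\Pi|)\cdot 2^{\lambda_k(\Pi)}$ a $k$-coupled disjunctive program $\Pi'$ such that, for all sources, the answer sets of $\Pi$ are exactly the restrictions of those of $\Pi'$ to the atoms of $\Pi$. Each external atom of $\Pi'$ needs at most one evaluation of an external atom of $\Pi$.*

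*Proof.* Take as parameters the ordinary atoms of $\Pi$ and a variable $e_\alpha$ for each external atom $\alpha$. Include constraints that forbid violating a rule of $\Pi$, together with $\leftarrow\alpha,\mathrm{not}\ e_\alpha$ and $\leftarrow e_\alpha,\mathrm{not}\ \alpha$. Constraints add no edges and only discard answer sets. The remaining guesses describe a model $A$ of $\Pi$ and the values of the external atoms in $A$.

For each component $C$ and each $c\in C$, define a network on $\mathcal H_C$ as follows. For $a\notin C$ we read $x_a$ as the parameter $a$, and for $\alpha$ not cyclic in $C$ we read $v_\alpha$ as $e_\alpha$.

- An atom $a$ holds the clause $x_a\to a$. The atom $c$ also holds the unit clauses $c$ and $\neg x_c$.
- A source holds the calls $v_\alpha=\alpha(\mathbf x)$ for its cyclic external atoms.
- A rule $r$ holds one clause. It says that if the parameters satisfy $B(r)$, and $\mathbf x,\mathbf v$ satisfy the positive ordinary atoms and the external literals of $B(r)$, then $x_h$ is true for some $h\in H(r)$.

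Negated ordinary atoms that are true in $A$ remain true in its subsets. So the solutions describe exactly the interpretations $A\setminus U$ for which $c\in U\subseteq A\cap C$ and $U$ is unfounded. By Lemma 1, applied to a topological numbering of the components, $A$ is an answer set iff all these networks are unsolvable. Apply Proposition 1 to each of them, and then Lemma 2. ∎

## 4 Limits of Program Decomposition

In this section, every vertex $i$ of $\mathcal H$ is a source, namely an arbitrary function $f_i:\{0,1\}^{L(i)}\to\{0,1\}$. We call $\mathbf f$ *solvable* if there is an assignment whose view at $i$ is accepted by $f_i$ for every $i$. Unsolvability has a short encoding with one component.

*Example 2.* Let $\Pi_{\mathcal H}$ consist of the rules
$$p_\ell\leftarrow \mathit{sat}\quad(\ell\in L),\qquad \mathit{sat}\leftarrow\&\mathit{rej}_i[\mathit{sat},(p_\ell)_{\ell\in L(i)}]()\quad(i\text{ a vertex}),\qquad\leftarrow\mathrm{not}\ \mathit{sat}.$$
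Here $\&\mathit{rej}_i$ is true iff $\mathit{sat}$ is true or $f_i$ rejects the values of the $p_\ell$. The only model contains all atoms. The smaller models of its reduct omit $\mathit{sat}$ and are exactly the solutions of $\mathbf f$. Thus $\Pi_{\mathcal H}$ has an answer set iff $\mathbf f$ is unsolvable.

We now bound the size of all $k$-coupled encodings of this property. Put $K=k+1$. A set of $K$-tuples is a *cylinder intersection* if it is defined by a conjunction of requirements, each of which is independent of at least one coordinate.

Intuitively, the check for each component misses one of any $K$ sources. The sources for which a given candidate passes all checks therefore form a cylinder intersection. Since the effective graph depends on the sources, the decomposition must be certified as well.

**Lemma 3 (Certificates).** *Let $\Pi$ have $s\ge1$ atoms, counting ordinary and external ones. Let $T$ be a set of $K=k+1\ge2$ sources, and fix all other sources. There are at most $(2Ks)^s$ cylinder intersections of tuples $(f_i)_{i\in T}$ such that:*

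1. *every tuple for which $\Pi$ has a $k$-coupled answer set lies in one of them;*
2. *$\Pi$ has an answer set for every tuple in any of them.*

*Proof.* A *certificate* consists of an interpretation $A$ and truth values $\eta$ for the external atoms, which together satisfy all rules, and of maps $\rho:A\to\{1,\dots,s\}$ and $j:\{1,\dots,s\}\to T$. There are at most $2^s s^s K^s$ certificates. Call a rule *active* if its body is true under $A$ and $\eta$. This does not depend on the sources. A certificate *accepts* a tuple if the following hold.

(a) Every external atom has in $A$ the value given by $\eta$.

(b) Let $r$ be active, $h\in H(r)\cap A$, $b\in B(r)$ and $J\subseteq A$. If $J\models b$ and $J\setminus\{a\}\not\models b$, then $\rho(a)\le\rho(h)$. The inequality is strict if $b$ is attached to $j(\rho(h))$.

(c) For each $p$ and each nonempty $U\subseteq\rho^{-1}(p)$, there is an active rule $r$ with $\emptyset\ne H(r)\cap A\subseteq U$ such that $A\setminus U$ satisfies all literals of $B(r)$ that are not attached to $j(p)$.

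Each instance of (a) or (b) involves at most one source. An instance of (c) does not involve $j(p)$. So the accepted tuples form a cylinder intersection.

For the first claim, let $A$ be a $k$-coupled answer set, and let $\eta$ give the true values. Let $\rho$ assign distinct numbers to the components of the effective graph, so that no edge leads to a larger number. Choose $j(p)\in T$ that labels no edge inside component $p$. Then (a) and (b) hold, and (c) holds because $A$ has no nonempty unfounded subset.

For the second claim, consider an accepted tuple. By (a), $A$ is a model and the active rules form its reduct. By (b), Lemma 1 applies to $\rho$. Take $U$ and $r$ as in (c). As $r$ has a head atom of level $p$, (b) shows that its literals attached to $j(p)$ stay true while the atoms of $U$ are deleted from $A$ one by one. Hence $A\setminus U\models B(r)$, and $U$ is not unfounded. So $A$ is an answer set. ∎

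Next we need many assignments whose views cannot be mixed.

**Definition 5 (Rigid Set).** A set $Z\subseteq\{0,1\}^L$ is *rigid* if

(R1) distinct members of $Z$ have distinct views at every vertex, and

(R2) an assignment belongs to $Z$ whenever, at each vertex, its view is that of some member of $Z$.

The following lemma is essentially due to Vrana and Christandl [18], who generalize a construction of Strassen. We give a proof because we need a combinatorial form, with an error term that depends only on $K$ and $\lambda$. We use their Theorem 3, which they derive from [15]:

> If a hypergraph has minimum cut size $\mu\ge1$ and $d=|L|-\mu\ge1$, then there are vectors $c_\ell\in\mathbb Z^d$ $(\ell\in L)$ such that any $d$ of them are linearly independent, and $\langle c_\ell,c_{\ell'}\rangle=0$ whenever $\ell$ and $\ell'$ have no common vertex.

**Lemma 4 (Large Rigid Sets).** *A hypergraph with $K\ge2$ vertices, all of whose cuts have size at least $\lambda\ge1$, has a rigid set of size at least $2^{\lambda-O_K(\sqrt\lambda)}$.*

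*Proof.* First fix a hypergraph $\mathcal H_0$ on $K$ vertices with link set $L$ and minimum cut size $\mu\ge1$. Replace each link by $n\ge1$ parallel copies. We find a rigid set of size at least $2^{\mu n-O(\sqrt n)}$, with constants depending on $\mathcal H_0$.

If $|L|=\mu$, every link meets every vertex, and the set of all assignments is rigid. Otherwise take vectors $c_\ell$ as above. Let $t=\lfloor\sqrt n\rfloor$ and $q=2^t$. Read $t^2$ of the copies of $\ell$ as a vector $y_\ell\in\{0,\dots,q-1\}^t$, and require the other copies to be zero. Define
$$F(y)=\Big(\sum_{\ell\in L}y_{\ell,\tau}\,c_\ell\Big)_{\tau=1,\dots,t}\in\mathbb Z^{td}.$$
This map takes at most $(Cq)^{td}$ values, for a constant $C$. So some value $g$ has at least $q^{t\mu}/C^{td}$ preimages.

Expand $\|F(y)-g\|^2$. The terms involving two links $\ell,\ell'$ have the factor $\langle c_\ell,c_{\ell'}\rangle$, which vanishes unless the links share a vertex. Assigning each nonzero term to a vertex incident with its links gives
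$$\|F(y)-g\|^2=\sum_i\varphi_i(y),$$
where $\varphi_i$ depends only on the view at $i$ and takes integer values of magnitude $O(tq^2)$. Let $(\gamma_i)_i$ be the most frequent value of $(\varphi_i(y))_i$ on $F^{-1}(g)$, and put
$$Z=\{y\mid\varphi_i(y)=\gamma_i\text{ for all }i\}.$$
Then
$$|Z|\ \ge\ \frac{q^{t\mu}}{C^{td}\,O(tq^2)^K}\ =\ 2^{\mu n-O(\sqrt n)}.$$

Property (R2) holds because $Z$ is defined by requirements on single views. Since $\sum_i\gamma_i=0$, every $y\in Z$ satisfies $F(y)=g$. At most $d$ links miss a given vertex $i$, and their vectors are linearly independent. Hence the equation $F(y)=g$ and the view at $i$ determine $y$. This is (R1).

Now describe an arbitrary hypergraph on $K$ vertices by the numbers $n_S$ of links with vertex set $S$. Consider the nonnegative integer vectors $((n_S)_S,\lambda)$ for which every cut has size at least $\lambda$. They are the integer points of a rational polyhedral cone that depends only on $K$. By Gordan's lemma, they are the nonnegative integer combinations of finitely many such vectors $(\mathcal H_j,\mu_j)$.

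The links of the given hypergraph therefore split into $m_j$ copies of each $\mathcal H_j$, where $\sum_jm_j\mu_j=\lambda$. If $\mu_j\ge1$, then $m_j\le\lambda$, and the first part gives a rigid set of size at least $2^{m_j\mu_j-O_K(\sqrt\lambda)}$ on these copies. On the remaining links take only the zero assignment. A product of rigid sets on disjoint sets of links is rigid, and this product has the required size. ∎

The connectivity between $K$ chosen sources may be carried by other vertices. To remove these we use a theorem of Hind and Oellermann [14] (see [3, Theorem 1.3]):

> Let $G$ be a graph with a set $T$ of terminals, any two of which are joined by $\lambda$ paths that share no edge and no non-terminal. For each edge between two non-terminals, either deleting it or contracting it preserves this property.

**Proposition 2 (Embedding Disjointness).** *Let $T$ be a set of $K\ge2$ vertices of $\mathcal H$ with $\kappa(i,j)\ge\lambda\ge1$ for all distinct $i,j\in T$. There are a set $Z$ of size at least $2^{\lambda-O_K(\sqrt\lambda)}$, fixed sources for the vertices outside $T$, and for each $i\in T$ a map from sets $X_i\subseteq Z$ to sources $f_i$, such that $\mathbf f$ is solvable iff $\bigcap_{i\in T}X_i\ne\emptyset$.*

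*Proof.* Form a graph on $T\cup L$. Join each $i\in T$ to the links in $L(i)$, and join two links if they share a vertex outside $T$. By Menger's theorem, any two members of $T$ are connected in $\mathcal H$ by $\lambda$ link-disjoint paths. These give paths as required in the theorem above.

Apply the theorem until no edge joins two non-terminals. The contractions partition $L$ into *classes*, each of which is connected through shared vertices outside $T$. Let $\mathcal H'$ have vertex set $T$ and, as links, the classes adjacent to $T$, each incident with its adjacent terminals. A path between the two sides of a cut of $\mathcal H'$ passes through a class that meets both sides. So all cuts of $\mathcal H'$ have size at least $\lambda$. Let $Z$ be a rigid set for $\mathcal H'$ from Lemma 4.

A source outside $T$ accepts iff any two of its links in the same class have equal values. Together, these sources accept exactly the assignments that are constant on each class. A source $i\in T$ reads one of its links from each class incident with it. It accepts iff the resulting view in $\mathcal H'$ is that of a member of $X_i$.

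A common member of the $X_i$ gives a solution, with value zero on the classes not adjacent to $T$. Conversely, a solution induces an assignment $y$ for $\mathcal H'$ whose view at each $i$ is that of some $z_i\in X_i$. Then $y\in Z$ by (R2), and $y=z_i$ for all $i$ by (R1). ∎

It remains to bound covers of disjointness. The next lemma follows the argument of Rao and Yehudayoff [16], which gives a much better dependence on $K$. For constant $K$, the bound of Babai, Nisan and Szegedy [1] suffices:

> For $a_1,\dots,a_K\in\{0,1\}^n$, let $\mathrm{GIP}(a)$ be the parity of the number of positions in which all $a_i$ are $1$. If $a$ is uniform and $\chi$ is the indicator function of a cylinder intersection, then $|\mathbb E[\chi(a)(-1)^{\mathrm{GIP}(a)}]|\le \exp(-n/4^{K-1})$.

**Lemma 5 (Covering Disjointness).** *Let $K\ge2$, $b=4^{K-1}$ and $m=\lfloor|Z|/2^{Kb}\rfloor$. If the set of $K$-tuples of subsets of $Z$ with empty intersection is a union of $R$ cylinder intersections, then $R\ge(\mathrm e/2)^m$.*

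*Proof.* Let $W$ be the set of $K$-tuples of $b$-bit strings with odd GIP. Identify $\{1,\dots,m\}\times W$ with a subset of $Z$. For a string $a_i$ consisting of blocks $a_i^1,\dots,a_i^m$ of length $b$, put
$$X_i=\{(\tau,w)\mid w\in W,\ w_i=a_i^\tau\}.$$
The $X_i$ have empty intersection iff every block has even GIP. For uniform strings, a block is even with probability $\frac12\big(1+(1-2^{1-K})^b\big)\ge\frac12$. So the intersection is empty with probability at least $2^{-m}$.

Each member of the cover pulls back to a cylinder intersection of strings on which the total GIP is even. Its probability is thus at most $\exp(-mb/4^{K-1})=\mathrm e^{-m}$. Hence $R\,\mathrm e^{-m}\ge2^{-m}$. ∎

**Theorem 2 (Lower Bound).** *For every $k\ge1$ there is a constant $c_k$ with the following property. Let $\mathcal H$ be a hypergraph all of whose vertices are sources, and let $\lambda=\lambda_k(\mathcal H)\ge1$. Suppose that $\Pi$ has no answer set whenever $\mathbf f$ is solvable, and has some $k$-coupled answer set whenever $\mathbf f$ is unsolvable. Then $\Pi$ has at least*
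$$2^{\lambda-c_k\sqrt\lambda}$$
*atoms, counting ordinary and external ones.*

*Proof.* Let $s$ be the number of atoms. Both cases occur, so $s\ge1$. Choose $T$ attaining $\lambda_k(\mathcal H)$, and restrict the sources as in Proposition 2. Each $f_i$ with $i\in T$ depends on $X_i$ alone. The sets from Lemma 3 thus pull back to at most $(2Ks)^s$ cylinder intersections, whose union consists exactly of the tuples with $\bigcap_iX_i=\emptyset$. By Lemma 5,
$$s\log(2Ks)=\Omega_k(|Z|).$$
Hence $s=\Omega_k(|Z|/\log(2|Z|))$, which is at least $2^{\lambda-O_k(\sqrt\lambda)}$. ∎

**Corollary 1.** *Fix $k\ge1$, let $\lambda_k(\mathcal H)\ge1$, and put $\lambda=\lambda_k(\Pi_{\mathcal H})$. Every $k$-coupled program that has an answer set for exactly the same sources as $\Pi_{\mathcal H}$ has at least $2^{\lambda-O(\sqrt\lambda)}$ atoms. Thus the exponent in Theorem 1 is asymptotically optimal, already for input programs without disjunction.*

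*Proof.* By Example 2 and Theorem 2, it suffices to show that $\lambda\le\lambda_k(\mathcal H)+1$. Extend a cut of $\mathcal H$ to the component hypergraph as follows. Put the rule containing $\&\mathit{rej}_i$ on the side of $i$. Put $p_\ell$ and its rule on the side of some vertex incident with $\ell$, and put $\mathit{sat}$ on either side. The only links that meet both sides are $x_{\mathit{sat}}$ and those $x_{p_\ell}$ for which $\ell$ crosses the original cut. ∎

The constant $c_k$ cannot be made independent of $k$. We show this by running the protocol of Grolmusz [13] on blocks of assignments.

**Proposition 3 (Many Sources).** *Let $n\ge2$ be even and $m\ge n/2+2$. Let $\mathcal H$ have $m$ vertices and $n$ links, each incident with all vertices, so that $\lambda_{m-1}(\mathcal H)=n$. There is an $(m-1)$-coupled program of size $\mathrm{poly}(m,n)\cdot2^{n/2}$ that has an answer set iff $\mathbf f$ is unsolvable.*

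*Proof.* Divide $\{0,1\}^n$ into $w=2^{n/2}$ blocks of size $w$ according to the first $n/2$ bits. The *pattern* of $y$ is $(f_1(y),\dots,f_m(y))$. Since $2^{m-1}>w$, each block has a vector $\pi\in\{0,1\}^m$ such that

$(*)$ no string in the block has a pattern that agrees with $\pi$ in coordinates $2,\dots,m$.

Obtain $\pi^i$ from $\pi$ by setting its first $i$ coordinates to $1$. Let $n_i$ count the strings in the block with pattern $\pi^i$. Then $n_0=0$, and $n_m$ counts the solutions in the block. If $\pi_i=1$, then $n_i=n_{i-1}$. Otherwise $n_{i-1}+n_i$ counts the strings whose pattern agrees with $\pi^i$ outside coordinate $i$. In either case, the $i$-th equation determines $n_i$ from $n_{i-1}$ without using $f_i$.

For each block, guess $\pi$ and $n_1,\dots,n_{m-1}$ as parameters, and put $n_0=n_m=0$. Let $\Phi_i$ express that in some block the $i$-th equation fails or, for $i=1$, that $(*)$ fails. Its unknowns select a block, and it calls the sources other than $f_i$ on the $w$ strings of that block. Its clauses describe a circuit of size $\mathrm{poly}(m,n)\cdot w$, with one unknown per gate.

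If $\mathbf f$ is unsolvable, the true counts make all $\Phi_i$ unsolvable. If all $\Phi_i$ are unsolvable, then the guessed counts are correct by induction on $i$, so no block contains a solution. Now apply Lemma 2. ∎

## 5 Application to Multi-Context Systems

**Import Systems.** An MCS [2] consists of contexts and bridge rules. Each context has a knowledge base and a function that assigns acceptable belief sets to knowledge bases. We consider *import systems*, in which every bridge rule has the form $(i:h)\leftarrow(j:p)$ with $i\ne j$, and the rules of a context have distinct heads and distinct bodies. Such a rule adds $h$ to the knowledge base of $i$ if $j$ believes $p$. An *equilibrium* gives each context a belief set that is acceptable after these additions. The system is *inconsistent* if it has no equilibrium.

The *output beliefs* are those that occur in rule bodies. The *topology* $\mathcal H_M$ of a system $M$ has the contexts as source vertices. Each output belief is a link, incident with its owner and with the contexts that import it.

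As in [6], the source $f_i$ reports whether context $i$, given a set of added heads, accepts a belief set with exactly the given output beliefs. This is a function on $\{0,1\}^{L(i)}$. As acceptability functions are arbitrary, every such function arises from some context.

**Inconsistency Explanations.** Let $br$ be the set of bridge rules. A pair $(E_1,E_2)$ of subsets of $br$ is an *explanation* [6] if the following holds for all $E_1\subseteq R_1\subseteq br$ and $R_2\subseteq br\setminus E_2$: the system that keeps only the rules in $R_1$, and adds the heads of $R_2$ unconditionally, is inconsistent. An *encoding* is a program, depending only on the bridge rules, whose answer sets project onto exactly the explanations for all choices of contexts.

**Theorem 3 (Every Topology).** *Let $k\ge1$, let $M$ be an import system, and let $\lambda=\lambda_k(\mathcal H_M)$. Write $|M|$ for the number of contexts and bridge rules.*

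1. *There is a $k$-coupled encoding of size $\mathrm{poly}(|M|)\cdot2^\lambda$.*
2. *If $\lambda\ge1$, every $k$-coupled encoding has at least $2^{\lambda-c_k\sqrt\lambda}$ atoms. The same holds for every encoding that merely has some $k$-coupled answer set whenever it has an answer set.*

*Proof.* For the first part, use parameters for the statements $r\in E_1$ and $r\in E_2$. Give context $i$ additional links, incident only with $i$: a link $v_i$, and a link $h_r$ for each of its bridge rules $r$. These change no cut. Let $y_r$ be the link of the body of $r$. Context $i$ holds the clauses
$$(r\in E_1)\land y_r\to h_r,\qquad (r\in E_2)\land h_r\to y_r$$
for its rules. It also holds the unit clause $v_i$, and a call equating $v_i$ with the value of $f_i$ on its links $h_r$ and its output beliefs.

An equilibrium for an admissible pair $(R_1,R_2)$ gives a solution, where $h_r$ says that the head of $r$ is added. Conversely, a solution gives an equilibrium for
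$$R_1=br\setminus\{r\mid y_r\land\neg h_r\},\qquad R_2=\{r\mid h_r\land\neg y_r\},$$
and this pair is admissible by the clauses. So the network is unsolvable iff $(E_1,E_2)$ is an explanation. Apply Proposition 1 and Lemma 2.

For the second part, note that an explanation exists iff $M$ is inconsistent. Indeed, $(R_1,R_2)=(br,\emptyset)$ is always admissible, and it is the only admissible pair for $E_1=E_2=br$. Moreover, $M$ is inconsistent iff $\mathbf f$ is unsolvable. Apply Theorem 2. ∎

*Example 3.* Take a ring with a fixed number $m\ge3$ of contexts, each importing $n$ beliefs from its predecessor. By Example 1, there is a polynomial-size encoding if one component may involve all $m$ contexts. If every component must omit even one context, then $2^{2n-O(\sqrt n)}$ atoms are needed. At size $\mathrm{poly}(n)\cdot2^{2n}$, all contexts can be checked separately.

The rigid sets of Lemma 4 are what makes this exponent tight. Sending a common string along disjoint spanning trees would embed at most $mn/(m-1)$ bits instead of nearly $2n$.

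## 6 Conclusion

We have determined the size at which the UFS check of a HEX-program can be divided into checks on at most $k$ black-box sources each. For fixed $k$, guessing tables along minimum cuts gives the optimal worst-case exponent up to a lower-order term. For inconsistency explanations of import systems, it is optimal on every topology. Since programs without external cycles are $1$-coupled, this proves a black-box form of the statement in [4] that such cycles are essential for MCSs. It also shows that a large component cannot be avoided cheaply when the topology is highly connected.

The closest work is [4,5] and its refinement by semantic dependencies [9]. These give sufficient conditions for localizing or skipping the check in a given program, and we know of no earlier lower bound on the decomposition achievable by rewriting. Redl [17] removes external atoms by inlining descriptions of their sources. The resulting program depends on the sources, so Theorem 2 does not apply to it. The saturation technique, the rigid sets and the communication bounds come from the works cited with them. What is new here is the reduction from decomposed UFS checks (Lemma 3) and the matching size bounds.

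Several questions remain. Proposition 3 shows that minimum cuts do not determine the exponent when $k$ grows with the program, and we do not know what replaces them. We have also not classified MCSs with general bridge rule bodies, which can hide information from the importing context. Finally, our bounds concern program size; whether the rewriting of Theorem 1 speeds up solvers on programs with small cuts has yet to be tested.
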